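# Amortised Optimal LTLf Synthesis: Turning Observations into Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

When $n$ LTLf objectives are not jointly realisable, an agent can either guarantee a fixed subset of them or maximise the value it is observed to achieve. We ask how much of the observed value becomes a guarantee when the task is repeated, under full observability and with every run starting afresh. The max-observation values determine the frequencies that can be promised to the individual objectives. Our main result determines how far the agent must fall behind such promises. If promises are fixed before each run, the worst-case backlog over all specifications is $\Theta(2^n)$. If they are fixed during the run, it is exactly $(3^{n-1}-1)/2$. If they are chosen in hindsight, among everything that could have been promised at some point of the run, it is exactly $3^{n-1}-1$. The last bound is attained by incremental max-observation strategies whose weights are reset between runs. None of the bounds depends on the size of the formulas, and both exact results extend to every prescribed set of outcomes. We also give a family of specifications on which sustaining frequency $1/2$ takes $(1+o(1))n^2$ bits of memory.

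## 1 Introduction

Synthesis from Linear Temporal Logic on finite traces (LTLf) produces a strategy that completes a task whatever the environment does [De Giacomo and Vardi, 2013; 2015]. A task often has several objectives that cannot all be enforced. Weinhuber et al. [2026] compute the realisable subsets of objectives, and Bose et al. [2025] compare promising targets with merely reaching them in generalised reachability games.

Cao et al. [2026] distinguish three notions of optimality for weighted LTLf objectives. *Max-guarantee* synthesis names the objectives in advance. *Max-observation* synthesis maximises the worst-case value of whichever objectives end up satisfied. *Incremental* max-observation synthesis does so after every history. The latter two can achieve more value, but they promise nothing to any particular objective.

Finite tasks, however, are usually carried out many times. Can an observed value then be turned into guarantees for the individual objectives?

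Consider a robot that serves $n$ rooms. Each morning the environment distributes the rooms between two corridors, and the robot can go down only one of them. No two rooms can be guaranteed together. Yet the robot can promise to *every* room that it will be visited on half of the days in the long run. Repetition does not always help. In the introductory example of Cao et al., the environment decides whether Rooms 2 and 3 or Rooms 4 and 5 are accessible. Two rooms can be ensured, but none of these four can be promised any positive frequency.

A long-run promise is of little use if the agent may fall arbitrarily far behind. We therefore study the *backlog*: the largest amount by which the successes of an objective trail the promises made to it, over any interval of runs. The answer depends on when the promise is fixed, because more can be promised once the environment has made some of its moves.

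| Promise fixed | Worst-case backlog for $n\ge2$ objectives |
|---|---|
| before the run | between $2^{n-3}$ and $2^n$ |
| during the run | exactly $(3^{n-1}-1)/2$ |
| after the run | exactly $3^{n-1}-1$ |

The last row gives incremental max-observation a new meaning. Suppose an auditor inspects each finished run, picks any moment in it, and charges the agent with any set of objectives that was realisable at that moment. By choosing its weights appropriately between runs, the agent meets all these charges, objective by objective, up to an additive constant.

Earlier work on related games follows two directions. The first establishes that errors are small or bounded. Our description of the sustainable frequencies is an instance of Blackwell's [1956] approachability condition, which gives error $O(\sqrt T)$ after $T$ rounds. Bounded error is known for some approachability problems [Perchet and Mannor, 2013], for greedy rounding in polytopes [Adler et al., 2005; Tresser, 2007; Bernstein et al., 2016], and for Minkowski games [Le Roux et al., 2016]. General bounds for multi-dimensional energy games depend on the size of the arena [Jurdziński et al., 2015], which is doubly exponential here. Promises chosen in hindsight resemble the tracking of an adversary's schedule by Andrews and Zhang [2006].

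Le Roux et al. are closest in technique. Their Proposition 12 keeps a coefficient in $[0,1]$ for each move of the player and cancels coefficients along a convex dependency. The resulting bound is proportional to the number of moves, which in our setting are whole strategies. We reuse their cancellation step, but attach the coefficients to outcomes and to differences of outcomes. This is what makes the bounds tight.

The second direction obtains sharp bounds for games in which a player only chooses the sign of an offered vector. Bárány [1979] showed that zonotopes govern these games. Bárány and Lim [2025] determined the exact one-sided threshold for vectors in $\{\pm1\}^n$, and noted that their method extends to $\{0,\pm1\}^n$. Their game is essentially our corridor example, so the exponential lower bound in the first row is theirs up to a factor $1+o(1)$. Our lower bounds also build on their use of supporting faces.

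To our knowledge, the matching upper bound for arbitrary specifications, the two exact values and the memory bound are new. They cover arbitrary interaction within a run and fractional promises, and the backlog bounds hold on every interval of runs.

## 2 Preliminaries

Vectors are compared coordinatewise, and $V>0$ means that all coordinates are positive. We write $\mathbf 1_i$ for the $i$-th unit vector, $\mathbf 1$ for the all-ones vector, and $x^+$ for the coordinatewise maximum of $x$ and $0$. For $K\subseteq\mathbb R^n$, let $K^\downarrow=\{x : x\le z\text{ for some }z\in K\}$. We use two standard facts.

- **(F1)** If $S$ is finite and $p\notin(\operatorname{conv}S)^\downarrow$, then some $V>0$ satisfies $V\cdot s<V\cdot p$ for all $s\in S$. (Separate strictly, then perturb the non-negative normal.)
- **(F2)** Every $\le$-maximal point of a polytope maximises $V\cdot z$ over the polytope for some $V>0$ [Isermann, 1974].

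### 2.1 LTLf Synthesis

We use the standard semantics of LTLf on non-empty finite traces. The strong next $\mathsf X^!\varphi$ holds if there is a next position and $\varphi$ holds there. A *specification* $\mathcal P=(\Phi,\mathcal X,\mathcal Y)$ consists of objectives $\Phi=(\varphi_1,\dots,\varphi_n)$ over inputs $\mathcal X$ and outputs $\mathcal Y$. In each step the agent sets the outputs, and then the environment sets the inputs. The agent sees all inputs and decides when to stop. All objectives are evaluated on the resulting trace.

### 2.2 DFA Games

Let $\mathcal A$ be the reachable part of the product of the DFAs for the objectives. It can be built in doubly exponential time, and reachability games on it can be solved in time linear in its size [De Giacomo and Vardi, 2015]. We assume that its initial state $q_0$ has no incoming transitions.

Each state $q\ne q_0$ has an *outcome* $\operatorname{out}(q)\in\{0,1\}^n$, which records the accepting components. Let $O$ be the set of all outcomes of $\mathcal P$.

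A *strategy from $q$* maps finite input sequences to an output assignment or to *stop*. It must stop on every infinite input sequence, and it may not stop at $q_0$. For weights $V\ge0$, the *max-observation value* of $q$ is
$$\operatorname{val}_q(V)=\max_{\sigma}\ \min\{V\cdot s : s\text{ is the outcome of a play of }\sigma\text{ from }q\}.$$
As a function of $V$, it is continuous, monotone and positively homogeneous.

The following is the incremental max-observation strategy of Cao et al., with stopping made explicit.

**Lemma 1.** *For every $V\ge0$ there is a positional strategy $\sigma_V$, defined from all states, such that every play of $\sigma_V$ that visits $q$ ends in an outcome $s$ with $V\cdot s\ge\operatorname{val}_q(V)$.*

*Proof.* Let $\rho(q)$ be the stage at which $q$ enters the fixed-point computation for the target $\{q'\neq q_0 : V\cdot\operatorname{out}(q')\ge\operatorname{val}_q(V)\}$. Stop if $\rho(q)=0$, and otherwise force a move into the previous stage. With each move, either the value increases, or it stays equal and $\rho$ decreases. So the play stops, and its outcome is worth at least every value seen along it. ∎

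## 3 Amortised Synthesis

The agent plays infinitely many *rounds*, each of which is a run starting at $q_0$. A *policy* determines its behaviour from everything seen so far, and must stop in every round. Let $s_t$ be the outcome of round $t$.

**Definition 1 (Sustainable rate).** A policy *sustains* $p\in[0,1]^n$ if, for all inputs and all $i$, we have $\liminf_{T\to\infty}\frac1T\sum_{t\le T}s_{t,i}\ge p_i$.

**Definition 2 (Claims).** The set of *claims* available at a state $q$ is
$$R_q=\{p\in[0,1]^n : V\cdot p\le\operatorname{val}_q(V)\text{ for all }V\ge0\}.$$

Theorem 3 will show that $R_{q_0}$ is exactly the set of sustainable rates. The 0/1 points of $R_q$ are the indicator vectors of the subsets of $\Phi$ that are realisable from $q$. Indeed, such a vector clearly lies in $R_q$, and taking $V=p$ gives the converse.

In each round an adversary, who also controls the inputs, files a claim $p_t$ that the agent is to honour. We consider three protocols.

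- **Early claims.** The claim $p_t\in R_{q_0}$ is announced before the run.
- **Running claims.** At one state $q$ of the run, before the agent moves or stops there, the adversary announces $p_t\in R_q$. If it never does, then $p_t=0$.
- **Late claims.** After the run, the adversary chooses a state $q$ that the run visited and announces $p_t\in R_q$.

**Definition 3 (Backlog).** Let $b_0=0$ and $b_t=(b_{t-1}+p_t-s_t)^+$. A policy has *backlog at most $B$* if $b_t\le B\mathbf 1$ for all $t$, against every adversary.

Equivalently, $\sum_{t\in J}s_{t,i}\ge\sum_{t\in J}p_{t,i}-B$ for every objective $i$ and every finite interval $J$ of rounds.

**Definition 4 (Trades).** For non-empty $O\subseteq\{0,1\}^n$, the set of *trades* is $D=\{s-s' : s,s'\in O,\ s\ne s'\}$. Put
$$\kappa(O)=\max_{i,\ V>0}\ \bigl|\{e\in D : e_i=1,\ V\cdot e<0\}\bigr|.$$

Thus $\kappa$ counts the trades that gain a given objective but lose value.

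**Theorem 1.** *Let $O\subseteq\{0,1\}^n$ be non-empty.*

1. *Every specification with outcome set $O$ has a policy with backlog at most $|O|\le2^n$ under early claims, and at most $2^{n-1}$ for any fixed early claim repeated in every round. For $n\ge2$, there is a specification on which the repeated claim $\frac12\mathbf 1$ forces backlog $2^{n-3}$.*
2. *Under running claims, the least $B$ such that every specification with outcome set $O$ has a policy with backlog at most $B$ is $\kappa(O)$.*
3. *Under late claims, this least $B$ is $2\kappa(O)$. It is attained by a policy that plays some $\sigma_V$ in each round, with $V>0$ depending only on $O$ and the current backlog.*
4. *We have $\kappa(O)\le\kappa(\{0,1\}^n)=(3^{n-1}-1)/2$.*

*Proof.* The upper bounds in Parts 1–3 are Theorems 2, 6 and 7. The lower bounds are Theorem 8.

For Part 4, $\kappa$ is monotone in $O$, and the trades of the full cube are the non-zero vectors of $\{0,\pm1\}^n$. Fix $i$ and $V>0$. Pair each trade $e\ne\mathbf 1_i$ that has $e_i=1$ with the trade $\bar e$ obtained by negating its other coordinates. There are $(3^{n-1}-1)/2$ pairs. Since $V\cdot e+V\cdot\bar e=2V_i>0$, at most one member of each pair loses value, and $\mathbf 1_i$ does not lose value.

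For $i=1$ and $V=(1,3,\dots,3^{n-1})$, exactly one member of each pair loses value. This is because a non-zero $\{0,\pm1\}$-combination of $3,\dots,3^{n-1}$ has absolute value at least $3$. ∎

**Example 1 (Corridors).** Let $\mathcal C_n$ have inputs $x_1,\dots,x_n$, output $y$, and objectives $\varphi_i=x_i\leftrightarrow\mathsf X^!y$. The first input is a vector $a\in\{0,1\}^n$, after which the agent chooses between the outcomes $a$ and $\mathbf 1-a$. Each objective is realisable, but no pair is. For every $V\ge0$, one of the two outcomes is worth at least $\frac12V\cdot\mathbf 1$. Hence $\frac12\mathbf 1\in R_{q_0}$.

All our policies rest on two lemmas. The first links claims to games. Call $S\subseteq O$ *unavoidable from $q$* if every strategy from $q$ has a play with outcome in $S$.

**Lemma 2.** *If $p\in R_q$, $S\subseteq O$ and $p\notin(\operatorname{conv}S)^\downarrow$, then for some $V>0$ all plays of $\sigma_V$ from $q$ end outside $S$. Moreover,*
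$$R_q=[0,1]^n\cap\bigcap_{S\text{ unavoidable from }q}(\operatorname{conv}S)^\downarrow .$$

*Proof.* By (F1), some $V>0$ satisfies $V\cdot s<V\cdot p\le\operatorname{val}_q(V)$ for all $s\in S$. So $\sigma_V$ avoids $S$. This also proves the inclusion from left to right.

Conversely, for each $V\ge0$ the set $\{s\in O : V\cdot s\le\operatorname{val}_q(V)\}$ is unavoidable from $q$. Every point $p$ of the right-hand side therefore satisfies $V\cdot p\le\operatorname{val}_q(V)$. ∎

Fix a protocol. Call a non-empty compact set $K\subseteq\mathbb R^n$ *stable* if, for every $z\in K$, the agent can play one round so that its claim $p$ and outcome $s$ always satisfy $z+p-s\in K^\downarrow$.

**Lemma 3.** *Let $K$ be stable. Suppose $\ell\le z\le\ell+B\mathbf 1$ for every maximal point $z$ of $K$. Then some policy has backlog at most $B$, and remembers only the backlog between rounds.*

*Proof.* By compactness, every point of $K^\downarrow$ lies below a maximal point of $K$. We maintain $b+\ell\in K^\downarrow$, which holds for $b=0$ and implies $b\le B\mathbf 1$.

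Choose $z\in K$ with $z\ge b+\ell$, and play the round for $z$. Let $z'$ be a maximal point of $K$ above $z+p-s$. Then $z'\ge b+p-s+\ell$ and $z'\ge\ell$. Hence $z'\ge(b+p-s)^++\ell$. ∎

## 4 Amortised Max-Guarantee Synthesis

We first treat early claims drawn from a non-empty compact convex set $C\subseteq R_{q_0}$.

**Step 1: Stable Set Construction.** Put
$$K_C=\Bigl\{\sum_{s\in O}\lambda_s(r-s) : \lambda\in[0,1]^O,\ r\in C\Bigr\}.$$
Intuitively, $\lambda$ records outcomes that have not yet been set against claims, and $r$ is the average outstanding claim.

**Step 2: Target Construction.** Given $z\in K_C$ and the claim $p$, put $S=\{s\in O : z+p-s\notin K_C^\downarrow\}$.

**Step 3: Game Solving.** Play a strategy that ends outside $S$.

**Theorem 2.** *Step 3 is always possible, so $K_C$ is stable. The resulting policy has backlog at most $|O|$, and at most $2^{n-1}$ if $C$ is a single point.*

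*Proof.* Write $z=\sum_s\lambda_s(r_0-s)$ and $M=\sum_s\lambda_s$. Put $r=(Mr_0+p)/(M+1)$, which lies in $C$. Then
$$z+p=r+\sum_s\lambda_s(r-s).$$
By Lemma 2, it suffices to show that $r\notin(\operatorname{conv}S)^\downarrow$.

Suppose $r\le\sum_s\mu_ss$ for a probability distribution $\mu$ on $S$. Let $f$ minimise $\lambda_s/\mu_s$ over the support of $\mu$, and let $\tau$ be the minimum. The vector $\lambda-\tau\mu$ lies in $[0,1]^O$ and vanishes at $f$. Let $\lambda'$ be this vector with its $f$-coordinate set to $1$. Then
$$z+p-f=\sum_s\lambda'_s(r-s)+\tau\sum_s\mu_s(r-s)\le\sum_s\lambda'_s(r-s)\in K_C .$$
This contradicts $f\in S$.

In coordinate $i$, the term $\lambda_s(r_i-s_i)$ lies in $[0,1]$ if $s_i=0$, and in $[-1,0]$ if $s_i=1$. So each coordinate of $K_C$ ranges over an interval of length at most $|O|$. If $C=\{p\}$, the length is
$$\sum_{s\in O}|p_i-s_i|\le2^{n-1}p_i+2^{n-1}(1-p_i)=2^{n-1}.$$
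Now apply Lemma 3. ∎

**Theorem 3.** *A rate $p\in[0,1]^n$ is sustainable iff $p\in R_{q_0}$.*

*Proof.* If $p\in R_{q_0}$, apply Theorem 2 with $C=\{p\}$. Otherwise $V\cdot p>\operatorname{val}_{q_0}(V)$ for some $V\ge0$. In every round, the environment has inputs that lead to $V\cdot s_t\le\operatorname{val}_{q_0}(V)$. So $p$ is not sustained. ∎

For weights $G>0$, let $\operatorname{guar}(G)$ be the max-guarantee value, that is, the largest weight of a realisable subset. Define the *amortised max-guarantee value* as
$$\operatorname{amort}(G)=\max_{p\in R_{q_0}}G\cdot p.$$
Clearly $\operatorname{guar}\le\operatorname{amort}\le\operatorname{val}_{q_0}$. The next theorem locates the new value between the two old ones.

**Theorem 4.** *On positive weights, $\operatorname{amort}$ is the largest convex function below $\operatorname{val}_{q_0}$. For $n\ge2$ we have $\operatorname{amort}\le\frac n2\operatorname{guar}$, and the factor $n/2$ is optimal.*

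*Proof.* As a maximum of linear functions, $\operatorname{amort}$ is convex. Let $f\le\operatorname{val}_{q_0}$ be convex, and let $V\mapsto g\cdot V+c$ support $f$ at $G$. Then $g\cdot V+c\le\operatorname{val}_{q_0}(V)$ for all $V>0$.

Scaling $V$ towards $0$ gives $c\le0$. Scaling it towards infinity gives $g\cdot V\le\operatorname{val}_{q_0}(V)$, which extends to $V\ge0$ by continuity. Setting $V$ to zero where $g$ is negative and using monotonicity gives $g^+\cdot V\le\operatorname{val}_{q_0}(V)$. In particular $g^+\le\mathbf 1$, so $g^+\in R_{q_0}$. Therefore $f(G)\le g^+\cdot G\le\operatorname{amort}(G)$.

For the second statement, let $p\in R_{q_0}$ and $i\ne j$. We show that $G_ip_i+G_jp_j\le\operatorname{guar}(G)$. This is clear if $\{\varphi_i,\varphi_j\}$ is realisable. Otherwise $p_i+p_j\le\operatorname{val}_{q_0}(\mathbf 1_i+\mathbf 1_j)\le1$. Moreover, $p_k>0$ implies that $\varphi_k$ is realisable, and hence that $G_k\le\operatorname{guar}(G)$. The inequality follows.

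Summing over all pairs gives $(n-1)\,G\cdot p\le\binom n2\operatorname{guar}(G)$. Example 1 with $G=\mathbf 1$ attains equality. ∎

**Theorem 5.** *For rational $G>0$, an optimal rate and a finite-memory policy that sustains it with backlog at most $2^{n-1}$ can be computed in doubly exponential time. Deciding whether $\operatorname{amort}(G)\ge v$ is 2EXPTIME-complete.*

*Proof.* There are at most $2^{2^n}$ sets $S\subseteq O$, and one reachability game decides whether a given set is unavoidable. Each $(\operatorname{conv}S)^\downarrow$ is generated by 0/1 points and negative unit rays. It is thus described by inequalities of bit size polynomial in $n$, which can be found by enumeration.

By Lemma 2, linear programming yields an optimal vertex $p$ of $R_{q_0}$. This vertex also has bit size polynomial in $n$ [Schrijver, 1986, Theorem 10.2]. If $d$ is its common denominator, the backlog takes at most $(d2^{n-1}+1)^n$ values. For each value, $z$ and $S$ are found by linear programs of exponential size, and Step 3 is a reachability game.

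For hardness, the case $n=1$, $G=1$, $v=1$ is LTLf realisability, which is 2EXPTIME-complete [De Giacomo and Vardi, 2015]. ∎

## 5 Incremental Amortised Synthesis

The proof of Theorem 2 averages claims from different rounds. This fails for running and late claims, since they may belong to different sets $R_q$. We record trades instead of outcomes, using the zonotope
$$Z=\Bigl\{\sum_{e\in D}\lambda_ee : \lambda\in[0,1]^D\Bigr\}.$$
Its full width is larger than the bounds we want. However, Lemma 3 depends only on its maximal points.

**Lemma 4.** *There is a vector $\ell$ such that $\ell\le z\le\ell+2\kappa(O)\mathbf 1$ for every maximal point $z$ of $Z$.*

*Proof.* Let $D_i=\{e\in D : e_i=1\}$. Since $D=-D$, we have
$$z_i=\sum_{e\in D_i}(\lambda_e-\lambda_{-e})\le|D_i|.$$
By (F2), a maximal point $z$ maximises some $V>0$ over $Z$. So $\lambda_e=1$ and $\lambda_{-e}=0$ whenever $V\cdot e>0$.

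At most $\kappa(O)$ trades in $D_i$ have $V\cdot e\le0$, because decreasing $V_i$ slightly makes all of them lose value. Each of these contributes at least $-1$ to the sum. Hence $z_i\ge|D_i|-2\kappa(O)$, and we take $\ell_i=|D_i|-2\kappa(O)$. ∎

### 5.1 Running Claims

We use the set $\frac12Z$. The next lemma rounds a distribution by merging two points at a time, as in the pivotal method of Deville and Tillé [1998].

**Lemma 5.** *If $z\in\frac12Z$, $S\subseteq O$ and $p\in(\operatorname{conv}S)^\downarrow$, then $z+p-s\in(\frac12Z)^\downarrow$ for some $s\in S$.*

*Proof.* Choose one trade from each pair $\pm e$. Then $\frac12Z$ consists of the sums $\sum_ec_ee$ over the chosen trades with $|c_e|\le\frac12$. Write $z$ in this form, and let $p\le\sum_s\mu_ss$ for a distribution $\mu$ on $S$. We shrink the support of $\mu$ while preserving the vector
$$\sum_ec_ee+\sum_s\mu_ss .$$

Take distinct $s,s'$ in the support, named so that $e=s-s'$ is a chosen trade. We have two options:

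- move the mass of $s$ to $s'$, and replace $c_e$ by $c_e+\mu_s$; or
- move the mass of $s'$ to $s$, and replace $c_e$ by $c_e-\mu_{s'}$.

Both preserve the vector. Since $\mu_s+\mu_{s'}\le1$, at least one keeps $c_e$ in $[-\frac12,\frac12]$.

Eventually all mass lies on a single $s\in S$. Then $z+p\le z'+s$ for some $z'\in\frac12Z$. ∎

**Theorem 6.** *Under running claims, $\frac12Z$ is stable, and some policy has backlog at most $\kappa(O)$.*

*Proof.* Let $z\in\frac12Z$. The agent follows any strategy until a claim is filed. If none is, then $z-s\le z$, as required.

If $p\in R_q$ is filed at $q$, put $S=\{s\in O : z+p-s\notin(\frac12Z)^\downarrow\}$. Lemma 5 gives $p\notin(\operatorname{conv}S)^\downarrow$. By Lemma 2, the agent can switch to a strategy $\sigma_V$ that ends outside $S$. Lemmas 3 and 4 give the bound. ∎

### 5.2 Late Claims

Now the agent never learns the claim in time to react. It has to choose weights that cope with all claims at once. Starting with $b=0$, and with $\ell$ from Lemma 4, it repeats the following round.

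**Algorithm 1: Reweighted Incremental Max-Observation**

1. Choose $z\in Z$ with $z\ge b+\ell$.
2. Let $E=\{e\in D : z+e\notin Z^\downarrow\}$.
3. Choose $V>0$ with $V\cdot e>0$ for all $e\in E$.
4. Play $\sigma_V$, and let $s$ be the outcome.
5. Receive the claim $p$, and set $b\leftarrow(b+p-s)^+$.

**Lemma 6.** *For every $z\in Z$, the weights in Line 3 exist.*

*Proof.* Suppose they do not. By (F1), applied to the set $-E$ and the point $0$, some distribution $\mu$ on $E$ satisfies $\sum_e\mu_ee\le0$.

Write $z=\sum_e\lambda_ee$ with $\lambda\in[0,1]^D$. Let $f$ minimise $\lambda_e/\mu_e$ over the support of $\mu$, and let $\tau$ be the minimum. Then $\lambda'=\lambda-\tau\mu$ lies in $[0,1]^D$ and has $\lambda'_f=0$. Hence
$$z+f\le\sum_e\lambda'_ee+f\in Z,$$
which contradicts $f\in E$. ∎

**Theorem 7.** *Under late claims, $Z$ is stable, and Algorithm 1 has backlog at most $2\kappa(O)$.*

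*Proof.* Let $z\in Z$, choose $V$ as in Line 3, and let $s$ be the outcome of a play of $\sigma_V$. Let $p\in R_q$, where this play visits $q$. By Lemma 1, $V\cdot s\ge\operatorname{val}_q(V)$. Therefore
$$S=\{s'\in O : V\cdot s'\le V\cdot s\}$$
is unavoidable from $q$. By Lemma 2, $p\le\sum_{s'}\mu_{s'}s'$ for a distribution $\mu$ on $S$.

For $s'\in S$, the vector $s'-s$ is either zero or a trade with $V\cdot(s'-s)\le0$. It is therefore not in $E$, and so $z+s'-s\in Z^\downarrow$. Since $Z^\downarrow$ is convex,
$$z+p-s\le\sum_{s'}\mu_{s'}(z+s'-s)\in Z^\downarrow .$$
Thus $Z$ is stable. Algorithm 1 is the policy of Lemma 3 for this set, and Lemma 4 gives the bound. ∎

The proof applies Lemma 1 at a state that is named only after the run. This is where the incremental property is needed.

Lines 1–3 solve linear programs that depend only on $O$ and $b$, and the sets $R_q$ are never computed. Theorems 6 and 7 therefore remain valid if a new specification with outcomes in $O$ is presented before each round. Note also that $\kappa(O)\le|O|^2/4$, so specifications with few outcomes have small backlog.

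## 6 Lower Bounds

### 6.1 Backlog

For $O\subseteq\{0,1\}^n$, we define a specification $\mathcal P_O$ in which the environment offers two outcomes and the agent picks one.

Fix a surjection $X\mapsto(a(X),a'(X))$ from input assignments onto $O\times O$. Let $\alpha_i$ and $\alpha_i'$ be propositional formulas expressing $a_i(X)=1$ and $a'_i(X)=1$. With a single output $y$, put
$$\varphi_i=(\alpha_i\wedge\neg\mathsf X^!y)\vee(\alpha_i'\wedge\mathsf X^!y).$$
The outcome set is exactly $O$. For the full cube, $\alpha_i$ and $\alpha'_i$ can be input variables, so each objective has constant size.

At the state $q$ reached after a first input that encodes $(a,a')$, the possible outcomes are $a$ and $a'$, and the agent can enforce either. So $R_q$ contains the segment between them.

For a non-empty compact set $T$ and weights $W$, let $T_W$ be the set of maximisers of $W\cdot x$ over $T$. The following lemma adds up the extents of these sets as the weight of one objective increases.

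**Lemma 7.** *Let $T\subseteq[0,B]^n$ be non-empty and compact. Let $V>0$, and let $E$ be a finite set of vectors with $e_i=1$ and $V\cdot e<0$. Suppose that $\{x_i : x\in T_W\}$ has diameter at least $c$ whenever $W>0$ is orthogonal to some $e\in E$. Then $B\ge c|E|$.*

*Proof.* Perturb $V$ so that the positive numbers $t_e=-V\cdot e$ are distinct. Put $W(t)=V+t\mathbf 1_i$, so that $W(t_e)\cdot e=0$.

Let $t<t'$, $x\in T_{W(t)}$ and $x'\in T_{W(t')}$. Adding the two optimality inequalities gives $(t'-t)(x'_i-x_i)\ge0$. So the sets $\{x_i : x\in T_{W(t_e)}\}$ for $e\in E$ follow one another along $[0,B]$, and their diameters sum to at most $B$. ∎

**Theorem 8.** *Suppose a policy has backlog at most $B$.*

1. *On $\mathcal C_n$ with $n\ge2$ and the repeated early claim $\frac12\mathbf 1$, we have $B\ge2^{n-3}$.*
2. *On $\mathcal P_O$ with running claims, we have $B\ge\kappa(O)$.*
3. *On $\mathcal P_O$ with late claims, we have $B\ge2\kappa(O)$.*

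*Proof.* Let $T\subseteq[0,B]^n$ be the closure of the set of backlogs that can occur under the policy. Say that $x$ *can move by* $v$ if $x+v\in T^\downarrow$. We use two observations.

First, for fixed $v$ this is a closed condition on $x$. The alternatives derived below for backlogs that occur therefore hold for all $x\in T$.

Second, let $W>0$ and $W\cdot v=0$. If $x\in T_W$ can move by $v$, then $x+v\in T_W$, because any other point of $T$ above $x+v$ would have larger weight.

In each part, we consider a vector $e$ with $e_i=1$ and weights $W>0$ orthogonal to it. We let $x^*$ be a point of $T_W$ with the least $i$-th coordinate. By the second observation, $x^*$ cannot move by a negative multiple of $e$.

**Part 1.** Let $e\in\{\pm1\}^n$, and let the first input be $a=(\mathbf 1+e)/2$. Then $p-s=\pm e/2$, so every $x\in T$ can move by $e/2$ or by $-e/2$. Hence $x^*+e/2\in T_W$.

Take $i=1$ and $V=(1,3,\dots,3^{n-1})$. The pairing in the proof of Theorem 1(4) shows that $2^{n-2}$ vectors $e\in\{\pm1\}^n$ have $e_1=1$ and $V\cdot e<0$. Apply Lemma 7 with $c=\frac12$.

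**Part 2.** Let $e=a-a'$ be a trade, and let $0<\theta<1$. The adversary offers $(a,a')$ and files the claim $a'+\theta e$ after the first step. Depending on the outcome, $p-s$ is $\theta e$ or $-(1-\theta)e$. So every $x\in T$ can move by one of these two vectors.

Hence $x^*+\theta e\in T_W$ for all $0<\theta<1$. Apply Lemma 7 with $c=1$, using the $i$ and $V$ that attain $\kappa(O)$.

**Part 3.** The adversary offers $(a,a')$ and waits for the outcome. If it is $a'$, the adversary may claim $a'+\theta e$ for any $\theta\in[0,1]$. If it is $a$, it may claim $a-\theta e$. So every $x\in T$ either can move by $\theta e$ for all $\theta\in[0,1]$, or can move by $-\theta e$ for all $\theta\in[0,1]$.

The point $x^*$ satisfies the first alternative, so $x^*+\theta e\in T_W$. For $\theta<1$, this new point cannot move by $-e$, since that would put $x^*-(1-\theta)e$ in $T_W$. It therefore also satisfies the first alternative, and $x^*+(1+\theta)e\in T_W$. Apply Lemma 7 with $c=2$, using the same $i$ and $V$ as in Part 2. ∎

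Fractional claims are not the source of the exponential growth. If late claims must be realisable subsets, the argument of Part 3 with $\theta=1$ still gives $x^*+e\in T_W$, and so $B\ge\kappa(O)$.

### 6.2 Memory

A policy has *$m$ memory states* if it carries one of $m$ values from round to round. The value determines the strategy for the round, and is updated from the resulting trace. The following lower bound assumes nothing about backlog.

**Theorem 9.** *The least number of memory states of a policy that sustains $\frac12\mathbf 1$ on $\mathcal C_n$ is $2^{(1+o(1))n^2}$.*

*Proof.* **Upper bound.** The policy of Theorem 2 stores a half-integral vector in $[0,2^{n-1}]^n$. There are $(2^n+1)^n\le2^{n^2+1}$ such vectors.

**Lower bound.** For each $a\in\{0,1\}^n$, fix an input sequence that starts with $a$. These sequences define a graph on the memory states reachable under them. Label each edge with $\frac12\mathbf 1-s$, where $s$ is the outcome of the round. Every cycle can be reached and then repeated forever, so its labels sum to a vector that is at most $0$.

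Let $\psi(u)$ be the coordinatewise supremum of the label sums of the paths from the initial memory state to $u$. It is finite, and $\psi(u')\ge\psi(u)+v$ for every edge from $u$ to $u'$ with label $v$. Let $T$ be the image of $\psi$. For every $e\in\{\pm1\}^n$, every point of $T$ can move by $e/2$ or by $-e/2$. As in Theorem 8, it follows that $|T_W|\ge2$ whenever $W>0$ is orthogonal to such an $e$.

Consider the chambers of the arrangement of hyperplanes $e^\perp$ for $e\in\{\pm1\}^n$. For $x\in T$, the set $\{W>0 : T_W=\{x\}\}$ is convex and avoids these hyperplanes, so it lies within one chamber. Conversely, every chamber that meets the open positive orthant contains some $W>0$ with a unique maximiser. So $|T|$ is at least the number of these chambers.

Changing signs of coordinates permutes the chambers. Hence at least a $2^{-n}$ fraction of them meet the open positive orthant. The chambers correspond bijectively to the threshold functions of $n-1$ Boolean variables. The base-two logarithm of the number of these functions is $(1+o(1))n^2$ [Zuev, 1989]. ∎

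## 7 Conclusions

Under repetition, the part of the max-observation value that can be promised to individual objectives is its convex envelope. Such promises can be kept with a backlog that depends only on the number of objectives. In the worst case, the backlog grows as $2^n$ for promises fixed before a run, and as $3^n$ for promises that respond to the run. Hindsight costs exactly a further factor of two, and the agent needs only incremental max-observation strategies to cope with it.

We have not determined the constant for early claims, where our bounds differ by a factor of eight, or four for a repeated claim. The results also assume that every run starts afresh and is fully observed. Environments whose state persists between runs are a natural next case.
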